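# S-BEL: Optimal Round-Trip Zero-Stability among Bidirectional Explicit Linear Samplers for Exact Diffusion Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inversion samplers for diffusion models carry auxiliary states. Errors in these states can explode when an image is inverted under one prompt and regenerated under another. We determine how much of this instability is unavoidable. Consider convergent samplers that are explicit in both directions, are linear in their states and network outputs, and store $m\ge d$ numbers beside the $d$-dimensional image. For every pair of smooth networks, the smallest zero-stability constant of the round trip, in the limit of small steps and small perturbations, is
$$\max\{\|D\varphi\|,\ (\det D\varphi)^{-1/m}\},$$
where $D\varphi$ is the Jacobian of the exact ODE edit at the given image. One sampler, S-BEL, attains this value for all networks and images at once. It applies a signed permutation to its auxiliary state at each step and can have any order. Samplers with scalar coefficients, including BELM, EDICT, BDIA and Rex, can be exponentially worse. On an explicit edit their constant is $e^{\Omega(d/k)}$ with $k$ states, while that of S-BEL is at most $e$ with two states. For exact or uniformly accurate scores of arbitrary bounded data, we also bound the forward error of inversion and the backward error of editing. The constants are polynomial apart from a factor $e^{\ell/m}$, where $\ell$ is a normalized negative log-likelihood of the image. Under the same assumptions, S-BEL samples the noised data law to small total variation error in polynomially many steps.

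## 1 Introduction

The diffusion ODE [2, 3] pairs each image with a noise latent. To edit an image, one integrates to its latent under a source prompt and integrates back under a target prompt. DDIM does not return the original image even when the two prompts agree. EDICT [4] and BDIA [5] repair this with a second state. Wang et al. [1] showed that both are bidirectional explicit linear multi-step (BELM) methods, and obtained O-BELM by minimizing the local truncation error. McCallum and Foster [6] constructed exactly invertible solvers of every order, and Rex [7] adapts them to diffusion models.

Stability has remained the difficulty. Wang et al. prove zero-stability of O-BELM in the sampling direction, under a condition on the noise schedule. With constant steps, however, O-BELM is the leapfrog method, whose stability region has empty interior [7]. The damping parameter of [6] improves one direction at the expense of the other. Barancikova, Shmelev and Salvi [8] therefore give up exact inversion in order to edit stably. This raises a basic question: *how much stability does exact inversion have to cost?*

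We answer it for bidirectional explicit linear (BEL) samplers. This class extends BELM by allowing arbitrary stages and matrix coefficients. Let $m$ be the number of auxiliary scalars and $\varphi$ the edit performed by the exact ODE.

- **The optimal constant.** For smooth networks, every convergent BEL sampler has a local round-trip zero-stability constant of at least $\max\{\|D\varphi\|,(\det D\varphi)^{-1/m}\}$ (Theorem 1). For every $m\ge d$, the Scrambled BEL sampler (S-BEL) attains this bound at every image, with no parameter tuned to the networks (Theorem 2).
- **An exponential separation.** There is an edit between exact scores, with $\|D\varphi\|=1$, on which every convergent sampler with scalar coefficients and $k$ states has constant $e^{\Omega(d/k)}$. S-BEL with two states has constant at most $e$ (Section 5).
- **Convergence without a Gronwall factor.** For exact or uniformly accurate scores of bounded data, S-BEL has inversion and editing guarantees whose only non-polynomial factor is $e^{\ell/m}$ (Theorem 3). The editing guarantee is a backward error bound. With a random initial auxiliary state, S-BEL also samples accurately in total variation in polynomially many steps (Theorem 4).

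The mechanism is simple. A BEL round trip preserves volume, so whatever volume the edit removes from the image must reappear in the auxiliary state. Scalar coefficients leave this expansion in the directions where the image contracted. Scrambling spreads it evenly over all $m$ auxiliary directions. The use of rotations to replace a matrix by its normalized trace comes from control theory [10, 11] and dynamical decoupling [12]. Here the rotations act only on the auxiliary state, so the sampler still solves the original ODE.

All results in this paper are theoretical. Proofs are in Appendix B, and Appendix C discusses earlier work and limitations.

## 2 Preliminaries

### 2.1 Diffusion ODE and Editing

With noise schedule $(\alpha,\sigma)$, put $\bar x=x/\alpha$ and $\bar\sigma=\sigma/\alpha$. The diffusion ODE is $d\bar x=\varepsilon_\theta\,d\bar\sigma$ [1, 2]. Let $\bar\sigma_0>0$ be the lowest noise level. In the variables $t=\log(\bar\sigma/\bar\sigma_0)\in[0,T]$ and $u=\bar x/\bar\sigma\in\mathbb R^d$, the ODE reads
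$$\frac{du}{dt}=f(t,u),\qquad f=\varepsilon_\theta-u. \tag{1}$$
Inversion runs from $0$ to $T$, and sampling runs from $T$ to $0$. We write $\varphi^f_{s\to t}$ for the flow and set $\varphi_f=\varphi^f_{0\to T}$. If $f$ and $g$ are the fields of the source and target prompts, the **exact edit** is
$$\varphi=\varphi_g^{-1}\circ\varphi_f .$$
We consider it only at points where both trajectories exist. Smooth means $C^\infty$. Norms are Euclidean or operator norms, and $D$ differentiates in the state.

### 2.2 Exact Scores

Let $Y$ be the data divided by $\bar\sigma_0$, and let $Z\sim\mathcal N(0,I_d)$ be independent of it. The density of $e^{-t}Y+Z$ is
$$p_t=(2\pi)^{-d/2}e^{-\ell_t},\qquad \ell_t(u)=-\log\mathbb E\,e^{-|u-e^{-t}Y|^2/2}\ \ge 0 .$$
Thus $\ell_0(u)$ is the negative log-likelihood of the image $u$, up to an additive constant. The exact noise predictor gives the **exact field**
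$$f(t,u)=-\mathbb E[e^{-t}Y\mid e^{-t}Y+Z=u].$$
Differentiating under the expectation yields
$$Df=-\mathrm{Cov}(e^{-t}Y\mid u)\preceq0,\qquad \nabla\ell_t=u+f,\qquad \partial_t\ell_t+f\cdot\nabla\ell_t=\operatorname{div}f. \tag{2}$$
If $|Y|\le R$, then $\|Df\|$ can be as large as $R^2e^{-2t}$. Convergence proofs based on Gronwall's inequality, such as that of [6], then give constants exponential in $R^2$.

### 2.3 Exact Inversion Samplers

**BELM samplers.** A $k$-step BELM sampler [1] imposes one linear relation among $k+1$ consecutive states and the network outputs at the interior states. The relation can be solved explicitly for either end state. With $\Delta_i=\bar\sigma_i-\bar\sigma_{i-1}$, O-BELM is
$$\bar x_{i-1}=\frac{\Delta_i^2}{\Delta_{i+1}^2}\bar x_{i+1}+\Big(1-\frac{\Delta_i^2}{\Delta_{i+1}^2}\Big)\bar x_i-\frac{\Delta_i(\Delta_i+\Delta_{i+1})}{\Delta_{i+1}}\,\varepsilon_\theta(x_i,i). \tag{3}$$

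**McCallum–Foster samplers.** Write one step of an explicit Runge–Kutta method as $u\mapsto u+h\psi_h(t,u)$. The method of [6], on which Rex is built, is
$$y^+=\gamma y+(1-\gamma)z+h\psi_h(t,z),\qquad z^+=z+h\psi_{-h}(t+h,y^+), \tag{4}$$
where $\gamma\in(0,1]$ is a damping parameter.

## 3 The Generic Bidirectional Explicit Linear (BEL) Samplers

The state of a sampler is $z=(u,w)\in\mathbb R^d\times\mathbb R^m$, where $w$ is auxiliary. If a method stores $k$ approximate copies of the image, we take $u$ to be their mean and $w$ to be fixed linear coordinates for their differences. Then $m=(k-1)d$.

**Definition 1.** An *explicit linear program* maps $z$ to
$$V_0z+\sum_{i=1}^sV_if(s_i,q_i),\qquad\text{where}\quad q_i=Q_iz+\sum_{j<i}A_{ij}f(s_j,q_j).$$
The times $s_i$ and the matrices $V_i,Q_i,A_{ij}$ do not depend on $f$ or $z$. A **BEL sampler with memory $m$** is a pair of such programs $F_f$ (inversion) and $G_f$ (sampling) that are mutually inverse on $\mathbb R^{d+m}$ for every smooth $f$. It is **scalar with $k$ states** if $m=(k-1)d$, $k\ge2$, and all $d\times d$ blocks of its matrices are multiples of $I_d$.

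**Remark 1.** On any prescribed grid, BELM, EDICT, BDIA, method (4) and the ODE version of Rex are scalar BEL samplers. See Appendix A.1.

We measure stability on the round trip $E=G_g\circ F_f$. This is the map used in editing. It is also unaffected by a rescaling of $w$ at the noise end, which could make either single pass look arbitrarily stable in $w$.

**Definition 2.** A sequence of BEL samplers with fixed memory and round trips $E_N$ is **convergent near $u$** if $E_N(v,0)\to(\varphi(v),0)$ for all $v$ in a neighborhood of $u$. Its **round-trip zero-stability constant** is
$$K(u)=\lim_{r\downarrow0}\ \liminf_{N\to\infty}\ \operatorname{Lip}\big(E_N\text{ on the ball of radius }r\text{ about }(u,0)\big).$$

This is a local, round-trip version of the zero-stability constant in [1]. It is constrained by a conservation law.

**Proposition 1.** *For every BEL sampler, $\det DF_f(z)$ is independent of the smooth field $f$ and of $z$. Hence every round trip preserves Lebesgue measure.*

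**Theorem 1 (lower bound).** *Let $f,g$ be smooth and $m\ge1$. Every sequence of BEL samplers with memory $m$ that is convergent near $u$ satisfies*
$$K(u)\ \ge\ K_m^*(u):=\max\big\{\|D\varphi(u)\|,\ (\det D\varphi(u))^{-1/m}\big\}. \tag{5}$$

No choice of order, grid or damping avoids (5). Scalar samplers face a stronger bound, because they cannot move volume between independent coordinates.

**Corollary 1.** *Suppose that the smooth fields $f$ and $g$ both have the product form $(f^1(t,u^1),f^\perp(t,u^\perp))$ on $\mathbb R\times\mathbb R^{d-1}$. Let $\varphi^1$ be the exact edit of the first coordinate. Every sequence of scalar BEL samplers with $k$ states that is convergent near $u$ satisfies*
$$K(u)\ge\big((\varphi^1)'(u^1)\big)^{-1/(k-1)} .$$

## 4 The Scrambled BEL (S-BEL) Sampler

### 4.1 Formulation

Fix $m\ge d$ and an explicit Runge–Kutta method of order $p\ge1$ with nodes in $[0,1]$. Put $h=T/N$ and $t_n=nh$.

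**Definition 3.** A **key** is a sequence of matrices $U_n\in\mathbb R^{d\times m}$ with $U_nU_n^\top=I_d$. It is **$P$-balanced**, where $P\ge1$, if for all $j\le n$ and all $A\in\mathbb R^{d\times d}$,
$$\Big\|\sum_{i=j}^{n-1}\Big(U_i^\top AU_i-\frac{\operatorname{tr}A}{m}I_m\Big)\Big\|\le P\|A\|. \tag{6}$$

We use signed cyclic shifts: $(Uw)_j=s_jw_{j+r}$ for $1\le j\le d$, with signs $s_j=\pm1$ and indices modulo $m$. Applying one costs $O(d)$ operations. Appendix A.2 gives an explicit $4dm$-balanced key of this form.

One S-BEL inversion step is
$$\begin{aligned}
a&=\psi_h(t_n,\ u_n+U_nw_n),& u_{n+1}&=u_n+\tfrac h2(a+b),\\
b&=\psi_{-h}(t_{n+1},\ u_n-U_nw_n+ha),& w_{n+1}&=w_n+\tfrac h2U_n^\top(b-a).
\end{aligned} \tag{7}$$
The sampling step computes
$$b=\psi_{-h}(t_{n+1},\,u_{n+1}-U_nw_{n+1}),\qquad a=\psi_h(t_n,\,u_{n+1}+U_nw_{n+1}-hb), \tag{8}$$
and subtracts the two increments in (7).

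With the Euler base $\psi_h=f$, a step uses two network evaluations, and at $w_n=0$ the update of $u$ is Heun's method. With $m=d$ and $U_n=I$, (7) is method (4) with $\gamma=1$, written for $z=u+w$ and $y=u-w$. The new ingredient is the key.

**Proposition 2.** *Steps (7) and (8) are mutually inverse and preserve Lebesgue measure. This remains true if $\psi_{\pm h}$ are replaced by arbitrary measurable functions. If $\frac h2\psi_{\pm h}$ are rounded to a lattice $\eta\mathbb Z^d$, the steps are permutations of $\eta\mathbb Z^{d+m}$. The sampling pass for $g$ is the inversion pass for the field $-g(T-t,u)$ with key $-U_{N-1},\dots,-U_0$.*

### 4.2 Analysis of the Local Error

**Assumption 1.** The field $f$ and its derivatives in $(t,u)$ of order at most $p+1$ have norm at most $B$.

The computed increment functions may differ from $\psi_{\pm h}$ by at most $\nu\le1$ in the uniform norm. This covers rounding and uniform network error. Put $\zeta=h^p+\nu$.

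Under Assumption 1, $C$ and the constants in $O(\cdot)$ are bounded by polynomials in $B$ and $T$. These polynomials depend only on the Runge–Kutta tableau, and not on $d$, $m$ or the key.

**Proposition 3.** *Under Assumption 1, let $Ch\le1$ and $J_n=Df(t_n,u_n)$. Then*
$$u_{n+1}=\varphi^f_{t_n\to t_{n+1}}(u_n)+e_n,\qquad w_{n+1}=(I-hU_n^\top J_nU_n)w_n+r_n, \tag{9}$$
*where $|e_n|+|r_n|\le Ch\big(\zeta+(h+|w_n|)|w_n|\big)$. If $\nu=0$, the Jacobian of the step is*
$$\begin{pmatrix}I+hJ_n&0\\0&I-hU_n^\top J_nU_n\end{pmatrix}+O\big(h(h+|w_n|)\big). \tag{10}$$

Without scrambling, $w$ follows $w'=-Jw$ and expands wherever the ODE contracts. A balanced key replaces $J$ by the scalar $\operatorname{tr}J/m$.

### 4.3 Optimal Stability

**Theorem 2 (optimality).** *Let $f,g$ be smooth and $m\ge d$. Use $P$-balanced keys with $P$ independent of $N$, the same key in both passes, and $\nu=0$. At every $u$ where $\varphi$ is defined, S-BEL is convergent near $u$, and*
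$$DE_N(z)=\begin{pmatrix}D\varphi(u)&0\\0&(\det D\varphi(u))^{-1/m}I_m\end{pmatrix}+O\big(h+|z-(u,0)|\big)$$
*as $h\to0$ and $z\to(u,0)$. The implied constant here may depend on $f,g,u,T,P$. Consequently $K(u)=K_m^*(u)$.*

**Remark 2.** Suppose the fields are exact. Let $\ell'_t$ belong to the target data and put $u_T=\varphi_f(u)$. Liouville's formula and (2) give
$$-\log\det D\varphi(u)=\big[\ell_0(u)-\ell_T(u_T)\big]-\big[\ell'_0(\varphi(u))-\ell'_T(u_T)\big]\le\ell_0(u).$$
The price of exact inversion is therefore the exponential of the number of nats that the edit removes per auxiliary scalar. With two states it is at most $e^{\ell_0(u)/d}$.

### 4.4 Further Theoretical Analysis of S-BEL

Theorem 2 concerns a limit. We now show that the auxiliary state obeys the same law at polynomially small step sizes. Along the computed trajectory, define
$$S_n=\frac hm\sum_{j<n}\operatorname{div}f(t_j,u_j).$$

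**Proposition 4.** *Let Assumption 1 hold and let the key be $P$-balanced. Suppose that $e^{S_j-S_i}\le\Gamma$ for all $j\le i\le n$, and put $W=\Gamma(|w_0|+\zeta)$. If $C(Ph+W)\le1$, then $|w_n|\le CW$ and*
$$\big|w_n-e^{-S_n}w_0\big|\le C(Ph+W)\,e^{-S_n}|w_0|+C\Gamma\zeta. \tag{11}$$

For a single pass, a random key gives a growth bound with no dimension in the step size restriction. Write $x^-=\max(-x,0)$.

**Proposition 5.** *Let Assumption 1 hold and let $Ch\le1$. Draw all signs and shifts uniformly, independently of each other and of the initial state. With probability at least $1-e^{-1/(Ch)}$, the following holds for every $n$ such that $|w_j|\le1/C$ for all $j<n$:*
$$|w_n|\le C(|w_0|+\zeta)\exp\Big(\frac hm\sum_{j<n}\big(\operatorname{div}f(t_j,u_j)\big)^-\Big).$$

For exact fields, (2) turns $S_n$ into a difference of log-likelihoods. This gives guarantees with no smoothness or log-concavity assumption on the data.

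**Theorem 3 (inversion and editing).** *Let $f,g$ be the exact fields of two laws supported in $\{|Y|\le R\}$. Start S-BEL from $(u_0,w_0)$ with $|u_0|\le\rho$, use the same $P$-balanced key in both passes, and put*
$$W=e^{\ell_0(u_0)/m}\,\big(h^p+\nu+|w_0|\big).$$
*There is a constant $C$, bounded by a polynomial in $d,R,\rho,T$, such that the following hold whenever $C(Ph+W)\le1$.*

1. *The auxiliary state has norm at most $CW$ throughout both passes.*
2. *The computed latent satisfies $|u_N-\varphi_f(u_0)|\le CW$.*
3. *The edited image $v_0$ satisfies $|\varphi_g(v_0)-\varphi_f(u_0)|\le CW$.*

Part 3 says that the output is the exact target-prompt sample of a latent within $CW$ of the exact latent. Rounding to $\eta\mathbb Z^d$ contributes at most $\eta\sqrt d/h$ to $\nu$. With the key of Appendix A.2, accuracy $\epsilon$ and bit-exact inversion therefore need only $O(\ell_0(u_0)/m+\log(2+m+R+\rho+T+1/\epsilon))$ bits per stored scalar, for $T\ge1$.

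**Theorem 4 (sampling).** *Let $f$ be the exact field of a law supported in $\{|Y|\le R\}$. Use a $4dm$-balanced key and let $0<\epsilon<1/2$. There are $\delta,h_0,\nu_0>0$, with reciprocals bounded by a polynomial in $d,m,R,T,1/\epsilon$, such that the following holds.*

*Draw $u_N\sim\mathcal N(0,I_d)$, and then draw $w_N$ uniformly from the ball of radius $\delta e^{-|u_N|^2/(2m)}$. Run the sampling pass on real-valued states, with $h\le h_0$ and measurable increments of error $\nu\le\nu_0$. Then*
$$\mathrm{TV}\big(\mathrm{law}(u_0),\,p_0\big)\le4\epsilon+\tfrac12Re^{-T}.$$

## 5 Examples

Both examples use exact scores and $d\ge2$. The target data is $Y=0$, so $g=0$ and $\varphi=\varphi_f$.

### 5.1 An Image between Two Modes

Let $Y=\pm\sqrt{2d}\,e_1$ with equal probabilities. Then
$$f(t,u)=-\beta_t\tanh(\beta_tu^1)\,e_1,\qquad \beta_t=\sqrt{2d}\,e^{-t}.$$
The image $u=0$ has $\ell_0(0)=d$, which is one nat per dimension. Its trajectory is constant. With $\theta=1-e^{-2T}$, we have
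$$D\varphi(0)=\operatorname{diag}(e^{-\theta d},1,\dots,1).$$
Corollary 1 gives $K\ge e^{\theta d/(k-1)}$ for convergent scalar samplers. For $T\ge1$, such samplers need $\Omega(d/\log d)$ states to have a constant polynomial in $d$. With two states, S-BEL has $K=e^\theta\le e$.

For O-BELM the failure appears at full scale, already during inversion.

**Proposition 6.** *In this example let $d\ge40$, $T\ge1$ and $h\le1/d$. Run O-BELM inversion on the grid $\bar\sigma_i=\bar\sigma_0e^{ih}$ from $u_0=0$ and $u_1=-\delta e_1$, where $\delta\ge e^{-d/40}$. Then*
$$\max(|u_{N-1}|,|u_N|)\ge\sqrt d/20,$$
*although the exact latent is $0$.*

An exponentially small starting error thus produces an error comparable to the norm of a Gaussian latent, however fine the grid. By Theorem 3, S-BEL amplifies such errors by at most a polynomial in $d$ and $T$.

### 5.2 Removing a Low-Dimensional Feature

Let $Y\sim\mathcal N(0,s^2I_r)$ on the first $r<d$ coordinates, and let the others be zero. The edit divides the first $r$ coordinates by
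$$\lambda=\sqrt{(1+s^2)/(1+s^2e^{-2T})}$$
and fixes the rest. At every image, convergent scalar samplers have $K\ge\lambda^{1/(k-1)}$, while S-BEL has $K=\lambda^{r/m}$. With two states, $d=16384$, $r=256$ and $\lambda=100$, these values are $100$ and about $1.07$.

**Table 1.** Round-trip zero-stability constants of convergent samplers.

| | Section 5.1 | Section 5.2 |
|---|---|---|
| Exact ODE | $1$ | $1$ |
| Scalar, two states (O-BELM, EDICT, BDIA, Rex) | $\ge e^{\theta d}$ | $\ge\lambda$ |
| Scalar, $k$ states ($k$-step BELM) | $\ge e^{\theta d/(k-1)}$ | $\ge\lambda^{1/(k-1)}$ |
| Any BEL sampler with memory $m$ | $\ge e^{\theta d/m}$ | $\ge\lambda^{r/m}$ |
| **S-BEL with memory $m\ge d$** | $e^{\theta d/m}$ | $\lambda^{r/m}$ |

## 6 Conclusions

For BEL samplers with memory $m\ge d$, conservation of volume is the only obstruction to round-trip zero-stability beyond the conditioning of the ODE itself. Its cost is the $m$-th root of the volume contraction of the edit. Scalar coefficients can make the cost exponentially larger, and signed permutations of the auxiliary state remove the excess. For accurate scores of bounded data, the remaining cost is controlled by the negative log-likelihood of the image per stored scalar.

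# Appendix

## A Formulations

### A.1 Existing Samplers as Scalar BEL Samplers

In each method of Remark 1, every query and every new state is a linear combination, with prescribed scalar weights, of stored vectors and earlier network outputs. The same holds for the inverse method. The substitutions $u=\bar x/\bar\sigma$ and $\varepsilon_\theta=f+u$ preserve this form, as does passing to the mean and differences of the stored vectors.

Suppose a multistep method converges in both directions in the usual sense, that is, for all starting values tending to the initial condition. Started from $k$ copies of $v$, its final inversion states tend to $\varphi_f(v)$. They are then admissible starting values for the sampling pass. So the method is convergent in the sense of Definition 2.

On the grid $\bar\sigma_i=\bar\sigma_0e^{ih}$, formula (3) becomes
$$\bar x_{i-1}=e^{-2h}\bar x_{i+1}-(1-e^{-2h})\,\bar\sigma_if(t_i,u_i).$$
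Dividing by $\bar\sigma_{i-1}$ gives
$$u_{i+1}=u_{i-1}+2\sinh(h)\,f(t_i,u_i). \tag{12}$$

### A.2 A Balanced Key

Since $m\ge d$, the rows of a signed cyclic shift are orthonormal. Also
$$U^\top AU=\sum_{i,j=1}^ds_is_jA_{ij}\,e_{i+r}e_{j+r}^\top .$$
Let $H$ be a Sylvester–Hadamard matrix of order $d'\in[d,2d)$. Take $s$ to be the first $d$ entries of a row of $H$. Averaging over the rows replaces $s_is_j$ by $\delta_{ij}$. Averaging next over $r\in\mathbb Z_m$ gives $(\operatorname{tr}A/m)I_m$. Independent uniform signs and a uniform shift give the same average.

Let the key run periodically through all $d'm$ pairs of a row and a shift. Complete periods contribute zero to (6). Fewer than $d'm$ terms remain, each of norm at most $2\|A\|$. So the key is $4dm$-balanced.

## B Proofs

### B.1 Proof of Proposition 1

Fix $f$ and $z$. List the distinct pairs $(s_i,q_i)$ queried by $F_f$ at $z$ or by $G_f$ at $F_f(z)$. Choose smooth bump functions $\chi_i$ with disjoint supports, each equal to one near its pair. For arbitrary matrices $\mathbf J=(J_i)$, put
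$$\tilde f(t,u)=f(t,u)+\sum_i\chi_i(t,u)\big(J_i-Df(s_i,q_i)\big)(u-q_i).$$
The field $\tilde f$ has the same values as $f$ at the listed pairs. Hence both runs make the same queries and return the same outputs. Its Jacobians at these pairs are the $J_i$.

By the chain rule, $DF_{\tilde f}(z)$ and $DG_{\tilde f}(F_f(z))$ are polynomial matrices in the entries of $\mathbf J$. Their product is $I$. Their determinants are therefore polynomials with product one, so both are constant. Setting $\mathbf J=0$ gives $\det DF_f(z)=\det V_0\neq0$.

It follows that $E=F_g^{-1}\circ F_f$ is a smooth bijection with Jacobian determinant one. ∎

### B.2 Proof of Theorem 1 and Corollary 1

We may assume $K(u)<\infty$. Let $\Lambda>K(u)$. For a small $r>0$ and along a subsequence, $E_N$ is $\Lambda$-Lipschitz on the ball of radius $r$ about $(u,0)$. Passing to the limit shows that $\varphi$ is $\Lambda$-Lipschitz near $u$. Hence $\|D\varphi(u)\|\le\Lambda$.

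Let $A\subset\mathbb R^d$ be a closed ball about $u$ of radius less than $r/2$. By equicontinuity, $E_N(v,0)\to(\varphi(v),0)$ uniformly on $A$. For $\delta<r/2$, the image of $A\times\{|w|\le\delta\}$ under $E_N$ is contained in
$$\{v:\operatorname{dist}(v,\varphi(A))\le\Lambda\delta+o(1)\}\times\{|w|\le\Lambda\delta+o(1)\}.$$
Compare volumes using Proposition 1, let $N\to\infty$, and cancel $\delta^m$. This gives
$$\operatorname{vol}(A)\le\Lambda^m\operatorname{vol}\{v:\operatorname{dist}(v,\varphi(A))\le\Lambda\delta\}.$$
Since $\varphi(A)$ is compact, letting $\delta\downarrow0$ gives $\operatorname{vol}(A)\le\Lambda^m\operatorname{vol}(\varphi(A))$. Shrinking $A$ to $u$ gives $\Lambda^m\det D\varphi(u)\ge1$. Letting $\Lambda\downarrow K(u)$ proves Theorem 1.

On product fields, a scalar sampler updates the first coordinates of its $k$ vectors independently of all other coordinates. These updates form a BEL sampler in dimension one with memory $k-1$. That sampler is convergent near $u^1$, and its Lipschitz constants are at most those of the full sampler. Applying Theorem 1 to it proves Corollary 1. ∎

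### B.3 Proof of Proposition 2

Write $U=U_n$. Since $UU^\top=I$, step (7) gives
$$u_{n+1}-Uw_{n+1}=u_n-Uw_n+ha,\qquad u_{n+1}+Uw_{n+1}=u_n+Uw_n+hb .$$
So (8) recovers $b$ and then $a$.

The step is the composition of two updates:
$$(u,w)\mapsto\big(u+\tfrac h2a,\ w-\tfrac h2U^\top a\big),\qquad (u,w)\mapsto\big(u+\tfrac h2b,\ w+\tfrac h2U^\top b\big).$$
In the first, $a$ is a function of $u+Uw$, and $u+Uw$ is unchanged. In the second, $b$ is a function of $u-Uw$, and $u-Uw$ is unchanged. Each update thus translates every fiber of a surjective linear map within itself. It is a bijection, and it preserves measure by Fubini's theorem.

With rounded increments and a signed shift $U$, both updates and their inverses preserve the lattice.

Finally, the Runge–Kutta increment of $-g(T-t,u)$ with step $\pm h$ at time $t$ is $-\psi^g_{\mp h}(T-t,u)$. Substituting it and $-U$ into (7) produces (8) and the subtracted increments. ∎

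### B.4 Proof of Proposition 3

Induction over the explicit stages gives
$$|\psi_{\pm h}|+\|D\psi_{\pm h}\|\le C,\qquad \|D\psi_{\pm h}(t,u)-Df(t,u)\|\le Ch .$$
The order conditions and Taylor's theorem in $h$ [13, Section II.3] give
$$|u\pm h\psi_{\pm h}(t,u)-\varphi^f_{t\to t\pm h}(u)|\le Ch^{p+1}.$$
All these constants are polynomial in $B$. Indeed, the derivatives involved are finite sums of compositions of derivatives of $f$, with a number of terms fixed by the tableau.

First let $\nu=0$. Both arguments of $\psi_{\pm h}$ in (7) are within $|w_n|+Ch$ of $u_n$. So $D\psi_{\pm h}=J_n+O(h+|w_n|)$ at these arguments. For a variation $dz=(du,dw)$,
$$da=J_n(du+U_n\,dw)+O\big((h+|w_n|)|dz|\big),\qquad db=J_n(du-U_n\,dw)+O\big((h+|w_n|)|dz|\big).$$
Substitution into (7) proves (10).

At $w_n=0$, we have $u_n+ha=\varphi^f_{t_n\to t_{n+1}}(u_n)+O(h^{p+1})$. Take a backward Runge–Kutta step from this point. The backward flow over one step is $e^{Bh}$-Lipschitz, so $u_n+ha-hb=u_n+O(h^{p+1})$. Hence $b-a=O(h^p)$, and (9) holds at $w_n=0$. Integrating (10) along the segment from $(u_n,0)$ to $(u_n,w_n)$ proves (9) in general.

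Errors of size $\nu$ in the increment functions change $a$ and $b$ by $O(\nu)$. They therefore change the step by $O(h\nu)$. ∎

### B.5 An Averaging Lemma

**Lemma 1.** *Let the key be $P$-balanced. Suppose that $\|J_i\|\le B$ and $\|J_{i+1}-J_i\|\le Bh$ for all $i$. Put $M_i=I-hU_i^\top J_iU_i$ and $S_n=\frac hm\sum_{i<n}\operatorname{tr}J_i$, and define*
$$X_{n,j}=e^{S_n-S_j}M_{n-1}\cdots M_j .$$
*If $CPh\le1$, then $\|X_{n,j}-I\|\le CPh$ for all $j\le n\le N$.*

*Proof.* Fix $j$. Let $L_i(A)$ be the sum in (6) over the indices $j,\dots,i-1$. Put
$$H_i=I+hL_i(J_i),\qquad Z_i=U_i^\top J_iU_i-\frac{\operatorname{tr}J_i}{m}I .$$
Then $H_j=I$ and $\|H_i-I\|\le PBh\le\frac12$. Since $m\ge d$, we have $|\operatorname{tr}J_i|/m\le B$ and $\|Z_i\|\le2B$. Moreover,
$$H_{i+1}=H_i+hZ_i+hL_{i+1}(J_{i+1}-J_i)=H_i+hZ_i+O(Ph^2),$$
$$e^{S_{i+1}-S_i}M_i=I-hZ_i+O(h^2).$$
Multiplying these identities gives
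$$H_{i+1}\,e^{S_{i+1}-S_i}M_i=H_i+h(I-H_i)Z_i+O(Ph^2)=H_i+O(Ph^2).$$
As $\|H_i^{-1}\|\le2$, it follows that $H_{i+1}X_{i+1,j}=(I+O(Ph^2))H_iX_{i,j}$. There are at most $T/h$ steps, so
$$\|H_nX_{n,j}-I\|\le e^{O(PTh)}-1=O(Ph)$$
under the smallness hypothesis. Finally, $H_n^{-1}=I+O(Ph)$. ∎

### B.6 Proof of Theorem 2

In this proof, constants may depend on $f,g,u,T,P$. Multiply $f$ and $g$ by smooth cutoffs equal to one near the two exact trajectories, so that Assumption 1 holds. Let $u(t)$ be the exact inversion trajectory and put $r=|z-(u,0)|$.

Each step is $(1+O(h))$-Lipschitz. By (9), it maps $(u(t_n),0)$ to within $O(h^2)$ of $(u(t_{n+1}),0)$. The discrete Gronwall inequality gives
$$|u_n-u(t_n)|+|w_n|=O(h+r).$$
In particular, for small $h+r$ the cutoff does not affect the run.

Put $J(t)=Df(t,u(t))$. By (10), the Jacobian of step $n$ is
$$\operatorname{diag}\big(I+hJ(t_n),\ I-hU_n^\top J(t_n)U_n\big)+O(h(h+r)).$$
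All factors have norm $1+O(h)$. Dropping the error terms therefore changes their product by $O(h+r)$.

The product of the first blocks is Euler's method for the variational equation, so it equals $D\varphi_f(u)+O(h)$. By Lemma 1 and Liouville's formula, the product of the second blocks is
$$\exp\Big(-\frac1m\int_0^T\operatorname{tr}J(t)\,dt\Big)I+O(h)=(\det D\varphi_f(u))^{-1/m}I+O(h).$$

The sampling pass starts within $O(h+r)$ of $(\varphi_f(u),0)$. By Proposition 2, it is an inversion pass for the reversed field, and its key is again $P$-balanced. The same estimates apply with $\varphi_g^{-1}$ in place of $\varphi_f$. Multiplying the two Jacobians gives the stated formula.

The trajectory estimates, applied with $r=0$ at each point near $u$, prove convergence. On a ball, the Lipschitz constant is the supremum of the Jacobian norm. Hence $K(u)=K_m^*(u)$. ∎

### B.7 Proof of Proposition 4

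The increments are bounded, so $|u_{j+1}-u_j|\le Ch$ and $\|J_{j+1}-J_j\|\le Ch$. Thus Lemma 1 applies along the computed trajectory. Put $y_i=e^{S_i}w_i$. By (9),
$$y_i=X_{i,0}w_0+\sum_{j<i}X_{i,j+1}e^{S_{j+1}}r_j .$$
We have $\|X_{i,j+1}\|\le2$ and $|S_{j+1}-S_j|\le Bh\le1$. So, for a polynomially bounded $C_1$,
$$|y_i-w_0|\le C_1Ph|w_0|+C_1h\sum_{j<i}\big(\zeta e^{S_j}+(h+|w_j|)|y_j|\big). \tag{13}$$

Put $C_2=4+2C_1T$. Choose $C$ so large that the hypothesis implies $C_1Ph\le1$ and $C_1T(h+C_2W)\le\frac12$. We prove $|w_n|\le C_2W$ by induction on $n$. The hypothesis on $\Gamma$ passes to smaller $n$, so we may assume $|w_j|\le C_2W$ for $j<n$.

Let $y^*=\max_{i\le n}|y_i|$. Since $e^{S_j}\le\Gamma e^{S_n}$ for $j\le n$, (13) gives
$$y^*\le2|w_0|+C_1T\Gamma\zeta e^{S_n}+\tfrac12y^*,\qquad\text{so}\qquad y^*\le4|w_0|+2C_1T\Gamma\zeta e^{S_n}.$$
Because $e^{-S_n}\le\Gamma$, we obtain $|w_n|\le e^{-S_n}y^*\le C_2W$. This closes the induction.

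Inserting the bound on $y^*$ into (13) gives
$$|y_n-w_0|\le C(Ph+W)|w_0|+C\Gamma\zeta e^{S_n}.$$
Multiplying by $e^{-S_n}$ proves (11). ∎

### B.8 Proof of Proposition 5

Let $C_1$ be the constant of Proposition 3, and put
$$q_j=\big(|w_j|^2+C_1^2(T+1)^2\zeta^2\big)^{1/2}.$$
Choose $C$ so large that $h,|w_j|\le1/C$ implies $C_1(h+|w_j|)\le1/(T+1)$. For such $j$,
$$|r_j|\le\frac{2hq_j}{T+1},\qquad |w_{j+1}-w_j|\le(B+2)hq_j .$$
The inequality $\log(1+x)\le x$ then gives
$$\log\frac{q_{j+1}}{q_j}\le\xi_j+\frac{2h}{T+1}+\frac{(B+2)^2h^2}{2},\qquad \xi_j=-\frac{h\langle w_j,U_j^\top J_jU_jw_j\rangle}{q_j^2}.$$

For every $j$ we have $|\xi_j|\le Bh$. By Appendix A.2, the conditional mean of $\xi_j$ given the past is
$$-\frac hm\operatorname{tr}J_j\,\frac{|w_j|^2}{q_j^2}\le\frac hm(\operatorname{tr}J_j)^- .$$
By the maximal Azuma–Hoeffding inequality, all centered partial sums of the $\xi_j$ are at most $1$, except with probability $\exp(-1/(8B^2Th))$. Summing, and using $(B+2)^2Th\le2$, gives
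$$\log\frac{q_n}{q_0}\le4+\frac hm\sum_{j<n}(\operatorname{tr}J_j)^- .$$
The claim follows from $|w_n|\le q_n$ and $q_0\le|w_0|+C_1(T+1)\zeta$. ∎

### B.9 Proof of Theorem 3

In this proof, $C$ is polynomial in $d,R,\rho,T$.

**Derivative bounds.** The exact fields satisfy $|f|,|g|\le R$, and the hypothesis gives $|w_0|\le1$. Hence all states, stages and exact one-step flows in the two passes lie in a ball of polynomial radius.

The posterior of $Y$ given $u$ is its prior reweighted by $e^\Theta$, where
$$\Theta=e^{-t}u\cdot Y-\tfrac12e^{-2t}|Y|^2 .$$
For a directional derivative $\partial$ in $(t,u)$, posterior expectations satisfy
$$\partial\,\mathbb E[\Phi\mid u]=\mathbb E[\partial\Phi\mid u]+\mathrm{Cov}(\Phi,\partial\Theta\mid u).$$
The derivatives of $\Theta$ of each fixed order are polynomially bounded on twice the ball. By iteration, so are those of $f$ and $g$. A radial cutoff outside the ball therefore gives Assumption 1 with polynomial $B$, without changing the runs.

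**The inversion pass.** Put $\Gamma=e^{2+\ell_0(u_0)/m}$. We show by induction on $n$ that
$$e^{S_j-S_i}\le\Gamma\qquad\text{for all } j\le i\le n. \tag{14}$$
This is clear for $n=0$. Suppose it holds for $n$. Propositions 4 and 3 give $|w_j|\le CW$ for $j\le n$ and $|e_j|\le ChW$ for $j<n$.

By (2), the derivative of $\ell_t$ along the exact flow is $\operatorname{div}f$, and $|\nabla\ell_t|\le C$ on the ball. Therefore
$$\ell_{t_{j+1}}(u_{j+1})-\ell_{t_j}(u_j)=h\operatorname{div}f(t_j,u_j)+O(h^2+hW).$$
Summing over $j<n$ gives
$$\big|mS_n-\ell_{t_n}(u_n)+\ell_0(u_0)\big|\le C(h+W)\le1. \tag{15}$$
Since $\ell_{t_n}\ge0$, we obtain $-S_n\le\ell_0(u_0)/m+1$. Since $Bh\le1$, it follows that $-S_{n+1}\le\log\Gamma$. Also $S_j\le0$ for all $j$, because $\operatorname{div}f\le0$. This proves (14) for $n+1$. The constants used do not depend on $n$.

Thus $|w_n|\le CW$ and $|e_n|\le ChW$ throughout the pass. Since $Df\preceq0$, each forward flow $\varphi^f_{t\to T}$ is $1$-Lipschitz. Telescoping $\varphi^f_{t_n\to T}(u_n)$ gives
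$$|u_N-\varphi_f(u_0)|\le\sum_n|e_n|\le CW .$$

**The sampling pass.** The reversed field $-g(T-t,u)$ has nonnegative divergence. So Proposition 4 applies with $\Gamma=1$ and an initial auxiliary state of norm at most $CW$. After enlarging $C$, the auxiliary state stays below $CW$. This proves part 1.

Let $v_N=u_N,v_{N-1},\dots,v_0$ be the image states of this pass. By Proposition 3,
$$|v_n-\varphi^g_{t_{n+1}\to t_n}(v_{n+1})|\le ChW .$$
Applying the $1$-Lipschitz map $\varphi^g_{t_n\to T}$ gives
$$|\varphi^g_{t_n\to T}(v_n)-\varphi^g_{t_{n+1}\to T}(v_{n+1})|\le ChW .$$
Summing yields $|\varphi_g(v_0)-u_N|\le CW$. Together with part 2, this proves part 3. ∎

### B.10 Proof of Theorem 4

Put $\ell_\infty(u)=|u|^2/2$. For $t\in\{0,T,\infty\}$, define
$$\Xi_t(u,w)=(|w|/\delta)^me^{\ell_t(u)},\qquad \Omega_t=\{\Xi_t\le1\}.$$
The fiber of $\Omega_t$ over $u$ has volume proportional to $p_t(u)$, with the same proportionality constant for each $t$. So the three sets have the same volume.

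Let $\mu_t$ be the uniform law on $\Omega_t$. Under $\mu_t$, the image $u$ has density $p_t$, and $\Xi_t$ is uniform on $[0,1]$. The sampler starts from $\mu_\infty$. Since the fibers are concentric balls,
$$\mathrm{TV}(\mu_T,\mu_\infty)=\mathrm{TV}(p_T,p_\infty)\le\tfrac12Re^{-T}. \tag{16}$$
The inequality follows by averaging $\mathrm{TV}(\mathcal N(y,I),\mathcal N(0,I))\le|y|/2$.

**A set of large measure.** Put $\rho=R+\sqrt{d/\epsilon}$ and $\ell^*=d\log\rho+\log(1/\epsilon)$. Define
$$\mathcal G=\{(u,w):\ |u|\le\rho,\ \ \ell_0(u)\le\ell^*,\ \ \epsilon\le\Xi_0(u,w)\le1-\epsilon\}.$$
Markov's inequality gives $p_0(|u|>\rho)\le\epsilon$. Also
$$p_0\big(|u|\le\rho,\ \ell_0>\ell^*\big)\le(2\rho)^d(2\pi)^{-d/2}e^{-\ell^*}\le\epsilon .$$
Hence $\mu_0(\mathcal G)\ge1-4\epsilon$.

**The inversion map sends $\mathcal G$ into $\Omega_T$.** Let $(u_0,w_0)\in\mathcal G$ and $\delta\le1$. Since $m\ge d$,
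$$e^{\ell_0(u_0)/m}\le\rho/\epsilon,\qquad |w_0|\ge\delta\epsilon^2/\rho,\qquad W\le\delta+\rho\zeta/\epsilon,$$
with $W$ as in Theorem 3. Suppose the hypothesis of that theorem holds. By (11), (14) and $S_N\le0$,
$$|w_N|\le e^{-S_N}|w_0|\Big(1+C(Ph+W)+C\Gamma\zeta/|w_0|\Big).$$
Take logarithms, multiply by $m$, and use (15). This gives
$$\log\Xi_T(u_N,w_N)\le\log\Xi_0(u_0,w_0)+Cm\Big(Ph+\delta+\frac{\rho^2\zeta}{\epsilon^3\delta}\Big),$$
where we take $C$ at least as large as the constant of Theorem 3.

Choose $\delta=\epsilon/(3Cm)$. Then choose $h_0$ and $\nu_0$ so that each of the other two error terms contributes at most $\epsilon/3$. All three choices have polynomially bounded reciprocals, and they imply $C(Ph+W)\le1$. We conclude that
$$\Xi_T(u_N,w_N)\le(1-\epsilon)e^\epsilon\le1 .$$

**Conclusion.** By Proposition 2, the inversion map $F$ is a measure-preserving bijection. So the sampling pass sends $\mu_T$ to the uniform law on $F^{-1}(\Omega_T)$. This set has the same volume as $\Omega_0$, and both sets contain $\mathcal G$. The two uniform laws are therefore within $4\epsilon$ in total variation. Adding (16) and projecting onto $u$ proves the theorem. ∎

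### B.11 Proof of Proposition 6

Put $v_i=(-1)^iu_i^1$, so that $v_0=0$ and $v_1=\delta$. By (12),
$$v_{i+1}=v_{i-1}+2\sinh(h)\,\beta_{t_i}\tanh(\beta_{t_i}v_i).$$
Hence all $v_i$ are nonnegative and $v_{i+1}\ge v_{i-1}$. In particular, $s_i=v_{i-1}+v_i$ is nondecreasing.

Let $\beta=\sqrt{2d}/e$, so that $d/4\le\beta^2\le d$. For $t_{i+1}\le1$ we have $\beta_{t_i},\beta_{t_{i+1}}\ge\beta$. On $[0,\infty)$, the function $\tanh$ is subadditive and satisfies $\tanh x\ge\frac12\min(x,1)$. Therefore
$$s_{i+2}-s_i\ge2h\beta\big(\tanh(\beta v_i)+\tanh(\beta v_{i+1})\big)\ge2h\beta\tanh(\beta s_i)\ge h\beta\min(\beta s_i,1).$$

Take $n=\lfloor1/(4h)\rfloor-1$. Since $h\le1/40$, we have $nh\ge1/5$ and $(4n+1)h\le1$. Since $h\beta^2\le1$, we have $1+h\beta^2\ge e^{h\beta^2/2}$. The first $n$ double steps give
$$s_{2n+1}\ge\min\big(\delta e^{\beta^2/10},\,1/\beta\big)=1/\beta .$$
The next $n$ double steps give $s_{4n+1}\ge nh\beta\ge\sqrt d/10$. Monotonicity gives $|u_{N-1}|+|u_N|\ge\sqrt d/10$. ∎

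## C Discussions

### C.1 Relation to Earlier Work

The bidirectional explicit constraint, and the study of zero-stability for exact inversion samplers, come from [1]. The coupled step inside S-BEL is that of [4, 6], with a key in place of damping.

Several ingredients of the analysis have precedents.

- The volume-preserving structure behind leapfrog instability is classical [9].
- The need to store the information removed by a contraction appears in reversible learning [14].
- Modifying a field without changing a finite run is a standard device in non-existence proofs [16].
- Rounding inside invertible updates to obtain bit-exactness is also standard [17].
- Averaging a linear system to its normalized trace by rotations is due to the work on stabilization [10, 11], and periodic averaging by conjugation is used in dynamical decoupling [12].
- The proof of Theorem 4 lifts a density to a uniform law on a larger space, as in slice sampling and [18].

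Symmetric methods with zero parasitic growth can be built using implicit stages [15], and the solvers of [8] gain stability by being only approximately invertible. Neither family is in the class of Definition 1. Polynomial total variation bounds are known for ODE samplers without an exact explicit inverse, with much better exponents than ours [19]. To our knowledge, the sharp constant (5), a sampler attaining it, and the separation from scalar samplers are new.

### C.2 Limitations

We report no experiments with trained networks, and we have not optimized the polynomials in Theorems 3 and 4. With the explicit key, these theorems require a number of steps at least of order $dm$. Proposition 5 removes this requirement from the growth bound for one pass. It does not cover a second pass that reuses the same random key.

Theorems 1 and 2 hold for arbitrary smooth networks, but Theorems 3 and 4 require uniform accuracy relative to an exact score. The editing bound in Theorem 3 is a backward error, so the forward error also depends on the conditioning of the target ODE.

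The image in Section 5.1 has one nat per dimension but is not a typical draw from its source law. The separation in Section 5.2 holds at every image. For a uniform contraction of all coordinates, the bounds of Theorem 1 and Corollary 1 coincide, so our results show no advantage from scrambling there. Finally, Theorem 1 does not cover implicit, adaptive or nonlinear samplers, and we prove attainment only for $m\ge d$.
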